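# A Sparse Secant Method with Nearly the Rate of the Best Admissible Incomplete Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walter proposed to correct an incomplete LU-factorization by secant updates during the iteration. He proved linear convergence under the assumption that the updated factors stay near the exact ones. We show that, for his update, this assumption does not follow from good starting factors. We then give a modified update, based on a secant inequality, whose analysis needs no assumption on the iterates and no symmetry of the sparsity pattern.

The factors are kept in a compact convex set whose lower factors have relative distance at most $\lambda<1$. The upper starting factor may be arbitrarily poor. If the set contains a factorization with relative defect $\theta$, the asymptotic convergence factor of the residuals is at most $(\theta+\lambda^2)(1+\lambda)/(1-\lambda)+\varepsilon$, where $\varepsilon>0$ is a chosen tolerance. Suppose that the starting defect $\eta$ is small in terms of the row length and the condition number of the lower starting factor. Then this bound becomes $\theta_{\rm opt}+O(\eta^2)$, where $\theta_{\rm opt}$ is the best contraction number of all factorizations with the given pattern. Auxiliary secant pairs reduce it to $\theta_{\rm opt}+O(\theta_{\rm opt}^2)$ if $\theta_{\rm opt}>0$. The constants in these rates do not involve the order or the condition number of the matrix, but the length of the initial phase may.

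**Key Words:** non-symmetric linear system, incomplete factorization, least change update, secant inequality.

**AMS(MOS) Subject Classifications:** 65F10, 65F08, 65F50

**Contents**

1. Introduction
2. The Incomplete Factorization and Its Defect
3. The Secant Condition in the Presence of Fill-in
4. Least Change Updates with a Secant Inequality
5. Convergence Analysis
6. Implementation and Example
7. Conclusion

## 1. Introduction

Discretizations of non-selfadjoint differential equations lead to large sparse systems

$$Ax=b \tag{1.1}$$

with a non-symmetric matrix $A$. An incomplete factorization [2] replaces $A$ by a product $LU$ of sparse triangular matrices. The discarded fill-in can make the resulting iteration slow or divergent. WALTER [1] therefore proposed to correct both factors in every step by a sparse secant update in the manner of SCHUBERT [3].

His main result [1, Theorem 8] is linear convergence. It requires a symmetric sparsity structure, and it assumes that all updated upper factors stay within a distance $\alpha$ of the exact one, with $\alpha\|A^{-1}\|$ small. The contraction number obtained is of order $\alpha\|A^{-1}\|$, as it is for factors that are never changed. Thus the theorem neither controls the updates nor shows that they help.

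Secant updates of factorizations that can represent the Jacobian exactly have a local convergence theory [4], [5], [6]. The general theories of DENNIS/WALKER [7] and MARTÍNEZ [8] give local convergence at the "ideal" linear rate of a reference approximation with which the secant conditions are asymptotically consistent. Discarded fill-in destroys this consistency. Inaccurate secant conditions for a single sparse matrix are treated in [9].

More recent methods adapt a matrix during the iteration and compete with the best member of a *convex* family [10], [11], [12]. Among them, JIANG/MOKHTARI [12] treat sparse non-symmetric Jacobians of monotone equations. Products of sparse factors do not form a convex family, and best approximation by products with general prescribed supports is NP-hard [13]. We know of no earlier result in which updates of both triangular factors compete with the best incomplete factorization.

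We obtain such a result by replacing the secant equation with an inequality. Let $\theta(L,U)=\|(LU-A)A^{-1}\|$, and let $\theta_{\rm opt}$ be its infimum over all factors with a given pattern.

* Let the factors be kept in a compact convex set whose lower factors have relative distance at most $\lambda<1$. For every pair in this set with defect $\theta$, the asymptotic quotient of successive residual norms is at most $(\theta+\lambda^2)(1+\lambda)/(1-\lambda)+\varepsilon$ (Theorem 6). The pattern and the upper starting factor are arbitrary.
* Let $\chi=\sqrt d\,\operatorname{cond}(L_0)^2$, where $d$ bounds the number of off-diagonal entries in a row of $L$. If the starting defect is at most $\eta\le 1/(30\chi)$, the bound becomes $\theta_{\rm opt}+(10\chi\eta)^2$ (Theorem 8).
* If $\eta\le1/(5400\chi^2)$ and $\theta_{\rm opt}>0$, a preparation with auxiliary secant pairs improves this to $\theta_{\rm opt}+(360\chi\theta_{\rm opt})^2$ (Theorem 9).

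These results concern a modified update and the residual norm, and they allow an initial phase that may be long. The projection step follows POLYAK [14]. Treating an unknown tolerance as an additional variable goes back at least to [15]. What is new is Lemma 4, which controls the non-convexity by the lower factor alone, and its combination with Lemma 2, which locates all good factorizations.

Section 2 introduces the defect. Section 3 shows why the update of [1] has to be changed, and Section 4 derives the new one. Section 5 contains the convergence theorems and a lower bound. Section 6 describes the implementation and an example in which the unchanged factors fail.

Throughout, $A\in\mathbb R^{n\times n}$ is nonsingular, $M^*$ is the transpose of $M$, and $e_j$ is the $j$-th unit vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. For a fixed nonsingular weight $W$ we put $\langle u,v\rangle_W=(Wu)^*Wv$, $\|u\|_W=\|Wu\|$ and $\|M\|_W=\|WMW^{-1}\|$. The main case is $W=I$.

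## 2. The Incomplete Factorization and Its Defect

A *pattern* is a set $P$ of matrix positions that contains the diagonal. It need not be symmetric. Let $\mathbb L$ be the set of unit lower triangular matrices and $\mathbb U$ the set of upper triangular matrices that vanish outside $P$. An element $Z=(L,U)$ of $\mathbb L\times\mathbb U$ is called a *pair*. Pairs carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|_F$.

The projection $S_L$ keeps the entries of a matrix in the strictly lower part of $P$, and $S_U$ keeps those in the rest of $P$. The number $d\ge1$ bounds the number of positions of $P$ to the left of the diagonal in any row.

The *defect* of a pair and the optimal defect are

$$\theta(Z):=\|(LU-A)A^{-1}\|_W=\max_{s\ne0}\frac{\|LUs-As\|_W}{\|As\|_W},\qquad \theta_{\rm opt}:=\inf_{Z}\theta(Z). \tag{2.1}$$

The iteration with fixed factors multiplies the residual by $I-A(LU)^{-1}$. We call the norm of this matrix the *contraction number* of the pair. An elementary fact relates the two quantities.

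**Lemma 1** *If $\theta_{\rm opt}<1$, then $\theta_{\rm opt}$ is also the infimum of the contraction numbers of all nonsingular pairs. Conversely, if some pair has contraction number $\theta<1$, then $\theta_{\rm opt}\le\theta$.*

**Proof.** For all vectors $u,z$,

$$\|z-(1-\theta^2)u\|_W^2-\theta^2\|z\|_W^2=(1-\theta^2)\left(\|u-z\|_W^2-\theta^2\|u\|_W^2\right).$$

With $z=Tu$ we see that $\|I-T\|_W\le\theta<1$ implies $\|I-(1-\theta^2)T^{-1}\|_W\le\theta$. Apply this to $T=LUA^{-1}$ and to $T=A(LU)^{-1}$, and absorb the scalar in $U$. ∎

The next lemma says that all good pairs have nearly the same lower factor, however ill-conditioned $A$ is. It is a columnwise relative of the perturbation bounds for the LU-factorization [16].

**Lemma 2** *Let $W=I$ and $\chi:=\sqrt d\,\operatorname{cond}(L_0)^2$. Assume $\theta(L_0,U_0)\le\eta$ with $0<\chi\eta\le1/30$, and define*

$$\begin{aligned}
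\mathcal C_L&:=\{L\in\mathbb L:\ \|(L-L_0)e_j\|\le3\eta\operatorname{cond}(L_0)\|L_0\|\ \text{ for all } j\},\\
\mathcal C_U&:=\{U\in\mathbb U:\ \|U\|_F\le2\|L_0^{-1}\|\|A\|_F\}.
\end{aligned} \tag{2.2}$$

*Then every pair with defect at most $\eta$ lies in $\mathcal C_L\times\mathcal C_U$. For $L,L'\in\mathcal C_L$,*

$$\|L_0^{-1}\|\|L-L_0\|\le\tfrac1{10},\qquad\|L'L^{-1}-I\|\le7\chi\eta. \tag{2.3}$$

**Proof.** Let $\Delta$ have at most $d$ nonzero entries per row and columns of norm at most $\delta$. By the Cauchy–Schwarz inequality,

$$\|\Delta u\|^2\le d\sum_{i,j}\Delta_{ij}^2u_j^2\le d\delta^2\|u\|^2 .$$

Hence $\|L_0^{-1}\|\|L-L_0\|\le3\chi\eta\le1/10$ on $\mathcal C_L$. It follows that $\|L^{-1}\|\le\frac{10}9\|L_0^{-1}\|$ and $\|(L'-L)L^{-1}\|\le\frac{20}3\chi\eta$, which gives (2.3).

Now let $\theta(\hat L,\hat U)\le\eta$. Then $\hat U$ is nonsingular. Fix $j$ and put $v:=\hat U^{-1}e_j$. The components of $v$ and of $U_0v$ with index greater than $j$ vanish. Therefore the vectors

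$$(L_0^{-1}\hat L-I)e_j\qquad\text{and}\qquad L_0^{-1}(\hat L\hat U-L_0U_0)v=L_0^{-1}\hat Le_j-U_0v$$

agree in these components. The other components of the first vector are zero. For $\delta:=\|(\hat L-L_0)e_j\|$ we obtain

$$\delta\le\operatorname{cond}(L_0)\,\|(\hat L\hat U-L_0U_0)v\|\le2\eta\operatorname{cond}(L_0)\|Av\|.$$

Moreover,

$$(1-\eta)\|Av\|\le\|\hat L\hat Uv\|=\|\hat Le_j\|\le\|L_0\|+\delta .$$

Since $\eta\le\eta\operatorname{cond}(L_0)\le1/30$, these inequalities give $\delta\le3\eta\operatorname{cond}(L_0)\|L_0\|$. So $\hat L\in\mathcal C_L$. Finally, $\hat U=\hat L^{-1}(\hat L\hat UA^{-1})A$ yields $\|\hat U\|_F\le\frac{10}9\|L_0^{-1}\|(1+\eta)\|A\|_F$, so $\hat U\in\mathcal C_U$. ∎

## 3. The Secant Condition in the Presence of Fill-in

Write $r_k:=b-Ax_k$. The method of [1] solves $L_kU_ks=r_k$, sets $x_{k+1}=x_k+s$ and $y=As$, and seeks new factors with

$$\bar L\bar Us=y. \tag{3.1}$$

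It treats the rows in order. Let $R_i$ collect the free entries of row $i$ of $L$ and $U$. Let $v$ have the components $(\bar Us)_j$ for $j<i$ and $s_j$ for $j\ge i$, restricted to the pattern of row $i$. For $v\ne0$ the update [1, (4.26)] is

$$\bar R_i=R_i+(y_i-R_iv)\frac{v^*}{v^*v}. \tag{3.2}$$

**Proposition 3** *Let $0<a<1/2$, let*

$$A=\begin{pmatrix}1&a&a\\a&1&0\\a&0&1\end{pmatrix},$$

*and let $P$ be the structure of $A$.*

*(i) For $s=(-a,0,1)^*$ no pair satisfies (3.1).*

*(ii) The incomplete factors $L_0,U_0$ of [2] are within $O(a^2)$ of the exact factors. Nevertheless, there is an $r_0$ for which (3.2) produces a singular $U_1$ while $r_1\neq0$.*

**Proof.** For $s=(-a,\xi,1)^*$ we have $y_1=a\xi$ and $y_2=\xi-a^2$.

(i) Let $\xi=0$ and $w=\bar Us$. Equation (3.1) forces $w_1=y_1=0$, and the pattern gives $w_2=\bar u_{22}s_2=0$. Hence $(\bar Lw)_2=0\ne y_2$.

(ii) The first row of $U_0$ is that of $A$, and $l_{21}=l_{31}=a$, $u_{22}=u_{33}=1-a^2$. The only discarded entries of the product are $a^2$ in positions $(2,3)$ and $(3,2)$, and the exact factors differ from $L_0,U_0$ by $O(a^2)$.

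Take $r_0=L_0U_0s$ with $\xi\ne0$. Then $r_1=(0,a^2,a^2\xi)^*\ne0$. The update leaves the first row unchanged. In the second row $v=(a\xi,\xi,0)^*$ and $y_2-R_2v=-a^2$, so

$$\bar u_{22}=1-a^2-\frac{a^2}{(1+a^2)\xi}.$$

This vanishes for $\xi=a^2/(1-a^4)$. ∎

**Remark.** As $\xi\to0$, the entry $\bar u_{22}$ is unbounded. So the hypothesis [1, (5.1)] on the updated factors cannot be deduced from the starting data, even for positive definite matrices arbitrarily close to $I$. Part (i) shows that [1, Theorem 5] needs a further assumption when fill-in is discarded. It also shows that no other update can enforce (3.1) in every step.

## 4. Least Change Updates with a Secant Inequality

### 4.1 The secant inequality

Fix a compact convex *admissible set* $\mathcal C=\mathcal C_L\times\mathcal C_U\subset\mathbb L\times\mathbb U$ and a number $\lambda$ with

$$\|L'L^{-1}-I\|_W\le\lambda<1\qquad\text{for all }L,L'\in\mathcal C_L. \tag{4.1}$$

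The set $\mathcal C_U$ may be arbitrarily large and may contain singular matrices. For $Z=(L,U)\in\mathcal C$ and $s\ne0$ put

$$y:=As,\quad z:=LUs,\quad\rho:=z-y,\quad\nu:=\max\{\|y\|_W,\|z\|_W\},\quad q:=\frac{\|\rho\|_W}{\nu}. \tag{4.2}$$

Thus $q=q(Z,s)$ is the relative error in the secant condition. If $\rho\ne0$, define

$$g:=\frac{W^*W\rho}{(1-\lambda)\|\rho\|_W\,\nu},\qquad G:=\Big(S_L\big(g(Us)^*\big),\ S_U\big(L^*gs^*\big)\Big). \tag{4.3}$$

If $\rho=0$, put $G:=0$. Up to the factor $1-\lambda$, $G$ is the gradient of $q$ with respect to $Z$ when $\nu$ is held fixed.

We have $\|g\|\le\|W\|/((1-\lambda)\nu)$, $\|Us\|\le\|(WL)^{-1}\|\nu$ and $\|s\|\le\|(WA)^{-1}\|\nu$. Therefore

$$\|G\|_F\le\Gamma:=\frac{\|W\|}{1-\lambda}\max_{L\in\mathcal C_L}\Big(\|(WL)^{-1}\|^2+\|L\|^2\|(WA)^{-1}\|^2\Big)^{1/2}. \tag{4.4}$$

Although $q$ is not convex in $Z$, it satisfies the following substitute for the subgradient inequality.

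**Lemma 4** *For all $Z,\hat Z\in\mathcal C$ and $s\neq0$,*

$$q+\langle G,\hat Z-Z\rangle\le\frac{1+\lambda}{1-\lambda}\big(\theta(\hat Z)+\lambda^2\big). \tag{4.5}$$

**Proof.** The case $\rho=0$ is trivial. Otherwise let $\hat Z=(\hat L,\hat U)$. The differences of the factors lie in the ranges of $S_L$ and $S_U$, so

$$\langle G,Z-\hat Z\rangle=g^*u,\qquad u:=(L-\hat L)Us+L(U-\hat U)s.$$

Put $X:=\hat LL^{-1}=I+Y$. By (4.1), $\|Y\|_W\le\lambda$. Since $X^{-1}=L\hat L^{-1}$, (4.1) also gives $\|X^{-1}\|_W\le1+\lambda$. Write $\hat L\hat Us=y+f$, where $\|f\|_W\le\theta(\hat Z)\|y\|_W$.

Now $\hat LUs=Xz$ and $L\hat Us=X^{-1}(y+f)$. Both upper factors therefore drop out:

$$u=(I-Y)(y+\rho)-X^{-1}(y+f).$$

From $X(I-Y)=I-Y^2$ we get $I-Y-X^{-1}=-X^{-1}Y^2$. Hence

$$u=(I-Y)\rho-X^{-1}(Y^2y+f). \tag{4.6}$$

Consequently,

$$\langle\rho,u\rangle_W\ge(1-\lambda)\|\rho\|_W^2-(1+\lambda)\big(\lambda^2+\theta(\hat Z)\big)\|y\|_W\|\rho\|_W.$$

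Divide by $(1-\lambda)\|\rho\|_W\,\nu$ and use $\|y\|_W\le\nu$. ∎

### 4.2 The update

The right-hand side of (4.5) is not known in advance. We therefore update a level $\tau$ together with the factors.

Choose a tolerance $\varepsilon>0$ and a bound $D>0$ for the diameter of $\mathcal C$ in the Frobenius norm, and put $\beta:=\varepsilon/(2D)$. The least change problem is

$$\min\ \|Z'-Z\|_F^2+\beta^{-2}(\tau'-\tau)^2\quad\text{subject to}\quad q+\langle G,Z'-Z\rangle\le\tau'. \tag{4.7}$$

This is an orthogonal projection on a half-space. Its solution is

$$Z'=Z-hG,\qquad\tau'=\tau+\beta^2h,\qquad h=\frac{\max\{q-\tau,0\}}{\|G\|_F^2+\beta^2}.$$

Let $\Pi$ be the projection on $\mathcal C$ in the Frobenius norm. Starting from $Z_0\in\mathcal C$, $\tau_0=0$ and any $x_0$, the algorithm repeats the following steps while $r_k\ne0$:

$$\begin{aligned}
&\text{a) solution step:}&&L_kU_ks_k=r_k,\qquad y_k=As_k,\\
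&\text{b) line search:}&&x_{k+1}=x_k+t_ks_k,\qquad t_k=\langle r_k,y_k\rangle_W/\|y_k\|_W^2,\\
&\text{c) update step:}&&Z_{k+1}=\Pi(Z_k-h_kG_k),\qquad\tau_{k+1}=\tau_k+\beta^2h_k.
\end{aligned} \tag{4.8}$$

Here $q_k,G_k,h_k$ belong to $(Z_k,s_k,\tau_k)$. If $U_k$ is singular, step a) takes any $s_k\ne0$ with $U_ks_k=0$ instead. So the algorithm cannot break down. Step b) is the minimal residual line search, used with secant methods in [17].

## 5. Convergence Analysis

Define

$$\theta_{\mathcal C}:=\min_{Z\in\mathcal C}\theta(Z),\qquad c:=\frac{1+\lambda}{1-\lambda}\big(\theta_{\mathcal C}+\lambda^2\big)+\varepsilon,\qquad K:=1+\frac{4\Gamma^2D^2}{\varepsilon^2}. \tag{5.1}$$

The first lemma does not depend on where the directions come from.

**Lemma 5** *Assume (4.1). Let the update (4.8.c) be applied with an arbitrary sequence of nonzero vectors $s_k$, starting from $Z_0\in\mathcal C$ and $\tau_0=0$. Then $\tau_k\le c$ for all $k$, the pairs $Z_k$ converge, and*

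$$q_k\le c+\delta_k\qquad\text{with}\qquad\delta_k\ge0,\quad\sum_k\delta_k\le Kc. \tag{5.2}$$

**Proof.** Let $\hat Z\in\mathcal C$ attain $\theta_{\mathcal C}$ and put $\hat\tau:=c-\varepsilon\ge0$. By Lemma 4, the point $(\hat Z,\hat\tau)$ lies in the half-space (4.7) at every step. It also lies in $\mathcal C\times\mathbb R$. A projection on a closed convex set does not increase the distance to a point of that set. Hence

$$\Psi_k:=\|Z_k-\hat Z\|_F^2+\beta^{-2}(\tau_k-\hat\tau)^2$$

is non-increasing.

The levels $\tau_k$ are non-decreasing. If they never exceed $\hat\tau$, the bound $\tau_k\le c$ is clear. Otherwise let $j$ be the index with $\tau_j\le\hat\tau<\tau_{j+1}$. Then

$$\tau_{j+1}=(1-\omega)\tau_j+\omega q_j,\qquad\omega:=\frac{\beta^2}{\|G_j\|_F^2+\beta^2}.$$

Lemma 4 gives $q_j-\hat\tau\le\|G_j\|_FD$. Therefore

$$0<\tau_{j+1}-\hat\tau\le\omega(q_j-\hat\tau)\le\frac{\beta^2\|G_j\|_FD}{\|G_j\|_F^2+\beta^2}\le\frac{\beta D}2 .$$

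Thus $\Psi_{j+1}\le\frac54D^2$. For every $k>j$ it follows that $\tau_k-\hat\tau\le\beta\sqrt{\Psi_k}\le2\beta D=\varepsilon$. This proves $\tau_k\le c$, and hence $\beta^2\sum_kh_k\le c$.

Put $\delta_k:=\max\{q_k-\tau_k,0\}$. By (4.4),

$$\delta_k=h_k\big(\|G_k\|_F^2+\beta^2\big)\le K\beta^2h_k ,$$

which gives (5.2). Finally, $\|Z_{k+1}-Z_k\|_F\le\Gamma h_k$ is summable, so the pairs converge. ∎

**Theorem 6** *Let $A$ be nonsingular, let $P$ be any pattern, and let $\mathcal C$ satisfy (4.1). For all $x_0$ and all $Z_0\in\mathcal C$, algorithm (4.8) either stops at the solution or produces convergent factors and residuals with*

$$\|r_{k+1}\|_W\le\min\{1,\ c+\delta_k\}\,\|r_k\|_W,\qquad\delta_k\ge0,\quad\sum_k\delta_k\le Kc. \tag{5.3}$$

*In particular,*

$$\limsup_{k\to\infty}\frac{\|r_{k+1}\|_W}{\|r_k\|_W}\le c,\qquad\|r_k\|_W\le c^k\Big(1+\frac Kk\Big)^k\|r_0\|_W\quad(k\ge1). \tag{5.4}$$

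*If $\theta_{\mathcal C}+2\lambda<1$ and $\varepsilon$ is small enough, then $c<1$ and the iterates converge linearly to the solution of (1.1).*

**Proof.** The line search never increases the residual. If $U_k$ is singular, then $z=0$ in (4.2) and $q_k=1$.

Otherwise $z=r_k$. The quotient $\|r_{k+1}\|_W/\|r_k\|_W$ is then the sine of the angle between $r_k$ and $y_k$. This sine is at most $\|r_k-y_k\|_W/\|r_k\|_W$ and, by symmetry, at most $\|r_k-y_k\|_W/\|y_k\|_W$.

In both cases $\|r_{k+1}\|_W\le\min\{1,q_k\}\|r_k\|_W$, and Lemma 5 gives (5.3). The first statement in (5.4) follows from $\delta_k\to0$. The second follows from the inequality of the arithmetic and geometric means. Finally, $\theta_{\mathcal C}+2\lambda<1$ means $\theta_{\mathcal C}+\lambda^2<(1-\lambda)^2$, so that $c-\varepsilon<1-\lambda^2$. ∎

**Remark.** The rate $c$ does not involve the quality of $U_0$, the size of $\mathcal C_U$, the order $n$ or $\|A^{-1}\|$. These affect the bound only through $K$.

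Since Lemma 5 allows arbitrary directions, $(Z,\tau)$ may be carried from one right-hand side to the next. Over all right-hand sides together, at most $Kc/\varepsilon$ steps then have a residual quotient above $c+\varepsilon$.

Further reductions of the residual do not affect the proof. If $\theta(Z_0)<1$, one may minimize in b) over the span of $s_k$ and $(L_0U_0)^{-1}r_k$. Then every step also contracts by the factor $\theta(Z_0)$.

We first recover linear convergence in the situation of [1], and extend it to arbitrary starting factors for an important class of matrices.

**Corollary 7** *In each of the following cases $c<1$, provided that $\varepsilon$ and the ball $\mathcal C_L$ around $L_0$ are small enough and the ball $\mathcal C_U$ around $U_0$ is large enough.*

*(i) $W=I$, and $A=\mathcal L\,\mathcal U$ has exact factors of norm at most $\kappa$. The starting factors satisfy $\|L_0-\mathcal L\|\le\alpha$ and $\|U_0-\mathcal U\|\le\alpha$, and the smallness condition $(2\alpha\kappa+\kappa)2\alpha\kappa\|A^{-1}\|<1$ of [1, Theorem 8] holds. The pattern is arbitrary.*

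*(ii) $A+A^*$ is positive definite, $P$ is symmetric, the pair $(L_0,U_0)$ is arbitrary, and $W=L_0^{-1}$.*

**Proof.** As $\mathcal C_L$ shrinks, $\lambda$ tends to zero. So it suffices to find a pair $(L_0,U)$ with defect less than one.

In case (i) we have $\kappa\ge1$, and hence $\theta(Z_0)\le\alpha(2\kappa+\alpha)\|A^{-1}\|<1$.

In case (ii) the pair $(L_0,\sigma L_0^*)$ has defect $\|\sigma B-I\|$ with $B=L_0^*A^{-1}L_0$. Since $B+B^*$ is positive definite, this is less than one for small $\sigma>0$. ∎

By Lemma 2, a good starting pair allows a comparison with *all* incomplete factorizations.

**Theorem 8** *Let $W=I$ and $\chi=\sqrt d\,\operatorname{cond}(L_0)^2$, and assume $\theta(Z_0)\le\eta$ with $0<\chi\eta\le1/30$. Choose $\mathcal C$ by (2.2), $\lambda=7\chi\eta$ and $\varepsilon=2\chi^2\eta^2$. Then Theorem 6 holds with*

$$c\le\theta_{\rm opt}+(10\chi\eta)^2. \tag{5.5}$$

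**Proof.** By Lemma 2, condition (4.1) holds, $Z_0\in\mathcal C$, and $\theta_{\mathcal C}=\theta_{\rm opt}\le\eta$. Since $\lambda\le7/30$ and $\chi\ge1$,

$$c=\theta_{\rm opt}+\frac{2\lambda\theta_{\rm opt}}{1-\lambda}+\frac{1+\lambda}{1-\lambda}\lambda^2+\varepsilon\le\theta_{\rm opt}+\Big(\frac{60}{23}\cdot7+\frac{37}{23}\cdot49+2\Big)\chi^2\eta^2 .$$

The number in parentheses is less than $100$. ∎

The remaining dependence on $\eta$ can be removed by auxiliary directions. Let $W=I$ and $n\ge2$. Call $s$ a *probe* for $Z$ if

$$q(Z,s)\ge\min\{1/9,\ \theta(Z)/3\}. \tag{5.6}$$

Probes can be computed by the power method. If $U$ is singular, a null vector of $U$ is a probe. Otherwise let $E:=I-A(LU)^{-1}$, where we may assume $E\ne0$, and let $p:=\lceil\log_2n\rceil$. Among the nonzero vectors $(E^*E)^le_j$ with $0\le l<p$ and $1\le j\le n$, choose $r$ with the largest quotient $\mu:=\|Er\|/\|r\|$.

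Some $e_j$ has a component of modulus at least $n^{-1/2}$ along a leading right singular vector of $E$. For this $j$,

$$n^{-1/2}\|E\|^{2p}\le\|(E^*E)^pe_j\|\le\mu^p\|E\|^p ,$$

so $\mu\ge\|E\|/2$. For $s=(LU)^{-1}r$ we have $q\ge\mu/(1+\mu)$. If $q<1/9$, it follows that $\|E\|\le2q/(1-q)<1$ and

$$\theta(Z)=\|(I-E)^{-1}-I\|\le\frac{2q}{1-3q}\le3q .$$

Thus $s$ is a probe.

The *preparation* consists of stages $i=0,1,\dots$. Stage $i$ starts from a pair $Z^{(i)}$ with defect at most $\eta_i:=2^{-i}\eta$, where $Z^{(0)}=Z_0$. It uses the parameters of Theorem 8 for $(Z^{(i)},\eta_i)$, resets $\tau$ to zero, and performs up to $\lceil K\rceil$ updates (4.8.c) with probes as directions. As soon as $q_k\le\eta_i/6$, the next stage begins with $Z^{(i+1)}:=Z_k$. If this does not happen, the preparation ends and returns $(Z^{(i)},\eta_i)$.

**Theorem 9** *Let $W=I$, $\theta_{\rm opt}>0$ and $\theta(Z_0)\le\eta\le1/(5400\chi^2)$, with $\chi=\sqrt d\,\operatorname{cond}(L_0)^2$. The preparation ends after at most $1+\log_2(\eta/\theta_{\rm opt})$ stages. Started from its result, with the parameters of Theorem 8, algorithm (4.8) satisfies Theorem 6 with*

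$$c\le\theta_{\rm opt}+(360\chi\theta_{\rm opt})^2. \tag{5.7}$$

**Proof.** Suppose $\theta(Z^{(i)})\le\eta_i$. Lemma 2, applied to $(Z_0,\eta)$, shows $\operatorname{cond}(L^{(i)})\le\frac{11}9\operatorname{cond}(L_0)$. The constant $\chi_i$ of stage $i$ therefore satisfies

$$\chi_i\le\tfrac32\chi,\qquad\chi_i^2\eta_i\le\tfrac1{2400}.$$

So Theorem 8 applies in this stage. If $q_k\le\eta_i/6$, then (5.6) gives $\theta(Z_k)\le\eta_i/2$. By induction, all stages are well defined. Stage $i$ can be reached only if $\eta_i\ge\theta_{\rm opt}$, which bounds the number of stages.

In the last stage, all $\lceil K\rceil$ values $q_k$ exceed $\eta_i/6$. By (5.2), one of them is at most $2c$. With (5.5) we obtain

$$\frac{\eta_i}6<2\theta_{\rm opt}+200\chi_i^2\eta_i^2\le2\theta_{\rm opt}+\frac{\eta_i}{12}.$$

Hence $\eta_i<24\,\theta_{\rm opt}$ and $10\chi_i\eta_i\le360\chi\theta_{\rm opt}$. Now (5.5) gives (5.7). ∎

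**Remark.** If $\theta_{\rm opt}=0$, the same proof shows that the stages never end and that the defects $\theta(Z^{(i)})$ tend to zero.

Factors that change from step to step might conceivably do much better than the best fixed pair. In the worst case they do not, during the first $(n-1)/2$ steps.

**Proposition 10** *Let $W=I$, let $a,\omega>0$ with $(1+a)\omega<1$, and let $n=2N+1$. There are $A$, $b$ and a symmetric pattern with $\theta_{\rm opt}\le(1+a)\omega$ such that every iteration $x_{k+1}=x_k+t_k(L_kU_k)^{-1}r_k$ with $x_0=0$, arbitrary $t_k$ and arbitrary nonsingular pairs satisfies*

$$\|r_k\|\ge\Big(\frac{1-\omega^2}{1+a^2}\Big)^{1/2}\omega^k\|r_0\|,\qquad 0\le k\le N.$$

**Proof.** Label the unknowns $0,\dots,2N$, let $P$ consist of the positions with $|i-j|\le1$, and order the odd labels before the even ones. Put $a_j=a$ for odd $j$ and $a_j=\omega/a$ for even $j$. Define $Be_j=a_je_{j+1}$ for $j<2N$ and $Be_{2N}=0$. Let $A=I-B$ and $b=e_0$.

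Split $B=B_o+B_e$ into its odd and even columns, so that $B_o^2=B_e^2=0$. For the pair $(I-B_o,I-B_e)$ the contraction number is $\|B_oB_e(I+B_o)\|\le\omega(1+a)$. Lemma 1 gives the bound on $\theta_{\rm opt}$.

Let $V_m$ be the span of $e_0,\dots,e_m$, with $V_{-1}=\{0\}$. The off-diagonal entries of any $L^{-1}$ couple odd columns to neighbouring even rows only. Those of any $U^{-1}$ couple even columns to neighbouring odd rows only. Thus $L^{-1}V_{2k}\subset V_{2k}$ and $U^{-1}V_{2k}\subset V_{2k+1}$. Also $AV_{2k+1}\subset V_{2k+2}$. By induction, $x_k\in V_{2k-1}$.

Define $v\in V_{2k}$ by $v_{2k}=1$ and $v_j=a_jv_{j+1}$ for $j<2k$. Then $v^*Ax_k=0$, so $v^*r_k=v_0=\omega^k$. Since $\|v\|^2\le(1+a^2)/(1-\omega^2)$, the claim follows. ∎

## 6. Implementation and Example

### 6.1 Implementation

Let $W=I$. The forward substitution in (4.8.a) already supplies $w=Us$, and $\rho=r-y$ when $U$ is nonsingular. After $g$ and $v:=L^*g$ have been formed, the update is

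$$l_{ij}\leftarrow l_{ij}-h\,g_iw_j\quad(i>j),\qquad u_{ij}\leftarrow u_{ij}-h\,v_is_j\quad(i\le j),\qquad(i,j)\in P .$$

For the set (2.2), the projection $\Pi$ rescales those columns of $L-L_0$ that are too long and, if necessary, the matrix $U$.

One step therefore costs one product with $A$ and $O(|P|)$ further operations, and the storage is $O(|P|)$. The algorithm does not need $\theta_{\rm opt}$, $\Gamma$ or $K$. The preparation for Theorem 9 is much more expensive. It needs an upper bound for $K$, which may replace $K$ in the proof, and each probe takes $O(n\log n)$ products with $E$ and $E^*$.

### 6.2 Example

The following families show that the gain over the unchanged factors can be arbitrarily large, and that it can be necessary to update both factors.

**Proposition 11** *Let $0<a\le1/20$ and $W=I$. There are two families of matrices of unbounded order with the following properties. The structure $P$ of $A$ is symmetric, and $Z_0$ is the incomplete factorization of [2]. For suitable $\mathcal C$ and $\varepsilon$, Theorem 6 holds with $c\le43a^2$ and with $K$ bounded independently of $n$. Moreover:*

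*(i) In the first family, $I-tA(L_0U_0)^{-1}$ has spectral radius at least one for every real $t$. The minimal residual iteration with the fixed pair $Z_0$ stagnates for some $r_0\ne0$.*

*(ii) In the second family, every pair with $L=L_0$ or $U=U_0$ has defect at least $a/2$.*

**Proof.** Let $N$ be a large power of $4$ and let $J_N$ be the $N\times N$ matrix of ones. Let $H$ be the Kronecker power of $2I_4-J_4$ of order $N$. It is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $H^2=NI$. Put

$$Q=J_N/N=uu^*,\qquad E_\pm=(J_N\pm H)/N,\qquad F=\begin{pmatrix}0&\gamma\\a&a\gamma\end{pmatrix},$$

where $\|u\|=1$ and $\gamma\ne0$ is chosen below. Then $\|E_\pm-Q\|=N^{-1/2}$ and $\|E_+\|_F\le2$. The supports of $E_+$ and $E_-$ are disjoint.

Choose a nonsingular $2\times2$ matrix $C_0$ with $\|C_0\|\le1/10$ such that neither $C_0$ nor $C_0^{-1}F$ has a zero entry. With $C=C_0\otimes u$ and $B=-2(C_0^{-1}F)\otimes u^*$ define

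$$A=\begin{pmatrix}I&B\\C&I-F\otimes E_+\end{pmatrix},\qquad L_0=\begin{pmatrix}I&0\\C&I\end{pmatrix},\qquad U_0=\begin{pmatrix}I&B\\0&I\end{pmatrix}.$$

The structure of $A$ is symmetric. Since $CB=-2F\otimes Q$,

$$A=L_0\,\Sigma\,U_0,\qquad\Sigma=\operatorname{diag}(I,S),\qquad S=I+F\otimes E_- .$$

The difference $A-L_0U_0=\operatorname{diag}(0,F\otimes E_-)$ vanishes on $P$, so $Z_0$ is the incomplete factorization. Because $\det(I+F)=1$ and $S=I+F\otimes Q+O(N^{-1/2})$, the norms of $S^{-1}$ and $A^{-1}$ stay bounded as $N\to\infty$.

Let $\hat Z$ arise from $Z_0$ by replacing the trailing identity blocks with

$$L_2=\begin{pmatrix}I&0\\aE_+&I\end{pmatrix},\qquad U_2=\begin{pmatrix}I&\gamma E_+\\0&I\end{pmatrix}.$$

Then $\hat L\hat U=L_0\operatorname{diag}(I,L_2U_2)U_0$ and $L_2U_2=I+F\otimes Q+O(N^{-1/2})$. Hence $\theta(\hat Z)=O(N^{-1/2})$.

Take for $\mathcal C_L$ and $\mathcal C_U$ the Frobenius balls of radii $2a$ and $2|\gamma|$ around $L_0$ and $U_0$. They contain $\hat L$ and $\hat U$. On $\mathcal C_L$ we have $\|L-I\|\le1/5$, so (4.1) holds with $\lambda=5a\le1/4$. With $\varepsilon=a^2$,

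$$c\le\tfrac53\big(25a^2+O(N^{-1/2})\big)+a^2\le43a^2$$

for large $N$. The numbers $\Gamma$ and $D$, and therefore $K$, are bounded independently of $N$.

(i) Let $\gamma=-5/a$. Then $I+F$ has trace $-3$ and determinant $1$, hence two distinct negative eigenvalues. The matrix $S$ is similar to the direct sum of the matrices $I+\mu F$, where $\mu$ runs over the eigenvalues of $E_-$. One of these eigenvalues tends to $1$. For large $N$, the matrix $T=A(L_0U_0)^{-1}=L_0\Sigma L_0^{-1}$ therefore has a negative eigenvalue as well as the eigenvalue $1$. This gives the statement on the spectral radius. Also, $r^*Tr$ takes both signs and so vanishes for some $r\ne0$, for which the line search makes no progress.

(ii) Let $\gamma=a$. If $L=L_0$ or $U=U_0$, then $LU=L_0VU_0$ with a triangular matrix $V$. Consequently,

$$\theta(L,U)=\|L_0(V-\Sigma)\Sigma^{-1}L_0^{-1}\|\ge\frac{\|V-\Sigma\|}{\operatorname{cond}(L_0)\|\Sigma\|}.$$

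One off-diagonal block of $V-\Sigma$ equals $-aE_-$, and $\|E_-\|\to1$. Since $\operatorname{cond}(L_0)\le1.21$ and $\|\Sigma\|\le1.1$ for large $N$, the defect is at least $a/2$. ∎

## 7. Conclusion

When fill-in is discarded, the exact secant equation may have no solution in the pattern. A secant inequality with an adaptive level avoids this obstacle at the same order of cost per step. Its convergence follows from conditions on $A$ and the admissible set alone. For a sufficiently good starting pair, the asymptotic rate is bounded by that of the best factorization in the pattern plus a second-order term.

We do not know whether this second-order term can be removed at comparable cost. The constant $K$ generally grows with $n$ and $\|A^{-1}\|$, so the bounds are most informative when many right-hand sides are solved, or when the required correction has small Frobenius norm as in Section 6.2. The numerical constants have not been optimized, and the method has not been tested numerically.

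## References

[1] A. Walter: *Improvement of incomplete factorizations by a sparse secant method.* Preprint SC 90-12, Konrad-Zuse-Zentrum Berlin (1990).

[2] J. A. Meijerink, H. A. van der Vorst: *An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix.* Math. Comp., **31**, pp. 148–162 (1977).

[3] L. K. Schubert: *Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian.* Math. Comp., **24**, pp. 27–30 (1970).

[4] J. E. Dennis, E. S. Marwil: *Direct secant updates of matrix factorizations.* Math. Comp., **38**, pp. 459–474 (1982).

[5] G. W. Johnson, N. H. Austria: *A quasi-Newton method employing direct secant updates of matrix factorizations.* SIAM J. Numer. Anal., **20**, pp. 315–325 (1983).

[6] J. M. Martínez: *A family of quasi-Newton methods for nonlinear equations with direct secant updates of matrix factorizations.* SIAM J. Numer. Anal., **27**, pp. 1034–1049 (1990).

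[7] J. E. Dennis, H. F. Walker: *Convergence theorems for least-change secant update methods.* SIAM J. Numer. Anal., **18**, pp. 949–987 (1981).

[8] J. M. Martínez: *Local convergence theory of inexact Newton methods based on structured least change updates.* Math. Comp., **55**, pp. 143–167 (1990).

[9] J. E. Dennis, H. F. Walker: *Least-change sparse secant update methods with inaccurate secant conditions.* SIAM J. Numer. Anal., **22**, pp. 760–778 (1985).

[10] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey: *Searching for optimal per-coordinate step-sizes with multidimensional backtracking.* arXiv:2306.02527 (2023).

[11] W. Gao, Y.-C. Chu, Y. Ye, M. Udell: *Gradient methods with online scaling.* arXiv:2411.01803 (2024).

[12] R. Jiang, A. Mokhtari: *Online learning guided quasi-Newton methods with global non-asymptotic convergence.* arXiv:2410.02626 (2024).

[13] Q.-T. Le, E. Riccietti, R. Gribonval: *Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support.* arXiv:2112.00386 (2021).

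[14] B. T. Polyak: *Minimization of unsmooth functionals.* USSR Comput. Math. Math. Phys., **9**, pp. 14–29 (1969).

[15] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer: *Online passive-aggressive algorithms.* J. Mach. Learn. Res., **7**, pp. 551–585 (2006).

[16] A. Barrlund: *Perturbation bounds for the $LDL^H$ and $LU$ decompositions.* BIT, **31**, pp. 358–363 (1991).

[17] P. Deuflhard, R. Freund, A. Walter: *Fast secant methods for the iterative solution of large nonsymmetric linear systems.* Preprint SC 90-5, Konrad-Zuse-Zentrum Berlin (1990).
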